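\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\jt}{\mathrm{joint}}
\newcommand{\ct}{\mathrm{cut}}
\newcommand{\pl}{\mathrm{plug}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\title{Bayesian Generalization Error in Sequential Concept Bottleneck Models:\\ Freezing the Encoder Can Outperform Joint Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

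\begin{abstract}
A concept bottleneck model (CBM) consists of an encoder, which predicts annotated concepts, and a head, which predicts the output from them.
Joint CBM trains both parts together, whereas Sequential CBM freezes the encoder before training the head.
In a correctly specified regular model, freezing cannot improve the asymptotic accuracy.
For neural networks the comparison has been open, because singular learning theory does not cover two-stage inference.
In this study, we derive the asymptotic forms of the output generalization error and the free energy of both methods, for analytic networks of arbitrary depth.
We then prove that singularities can reverse the classical order.
For accurate concept labels, the leading difference between the methods is given by a quadratic form attached to the singularities of the head.
Under symmetry conditions this form favors Sequential CBM, and we determine exactly when it vanishes.
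In particular, for tanh networks with redundant units and sufficiently many inputs and concepts, Sequential CBM is strictly better when the concept labels are accurate, and Joint CBM is strictly better when they are noisy.
\end{abstract}

\section{Introduction}
\label{sec:Intro}
Neural networks increasingly support decisions that people must be able to examine.
The concept bottleneck model (CBM) \cite{Koh} meets this need by splitting a network into two parts.
An \emph{encoder} maps the input to annotated concepts, such as clinical findings, and a \emph{head} maps the concepts to the output, such as a diagnosis.
Anyone who trains a CBM must decide whether the output labels may influence the encoder.
In Joint CBM they do.
In Sequential CBM the encoder is learned from the concept labels and then frozen.
Both methods are widely used \cite{Knab}.
The choice is usually seen as a tradeoff: freezing reduces the leakage of unintended information into the concepts, while joint training gives better accuracy \cite{Koh,Knab}.

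Classical statistics supports this view.
In a correctly specified regular model, a two-step estimator is at best as efficient as the full likelihood estimator \cite{MT}.
Its Bayesian counterpart, the cut posterior \cite{LBB,Plummer}, is accordingly motivated as a protection against misspecification.
Limit distributions and risks of cut posteriors are known when the Hessian matrices are nondegenerate \cite{PKJ,FN1,FN2}, and contraction rates are known more generally \cite{MR}.
Neural networks are singular, so these results do not determine their generalization errors.

For the ordinary posterior of a singular model, Watanabe \cite{W09,W18} proved that the generalization error $G_n$ and the free energy $F_n$ satisfy
\begin{equation}
\label{eq:watanabe}
\E[G_n]=\frac{\lambda}{n}+o\Big(\frac1n\Big),\qquad
F_n=nS_n+\lambda\log n-(m-1)\log\log n+O_p(1).
\end{equation}
Here $n$ is the sample size, $S_n$ is the empirical entropy, $\lambda$ is the real log canonical threshold (RLCT), and $m$ is its multiplicity.
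Values or bounds of $\lambda$ are available for linear networks \cite{AW,A24} and three-layered nonlinear networks \cite{W01,Kurumadani}, among many other models.

Hayashi and Sawada applied this theory to three-layered linear Joint CBM \cite{HS23}, and later bounded the RLCT when only some concepts are observed \cite{HS24}.
In \cite{HS23} they left two problems open: deep nonlinear architectures, and Sequential CBM.
They observed that the second needs a new method, because the distribution of the encoder that enters the second stage depends on the data.
There is a further obstacle to comparing the two methods.
Even for Joint CBM, Eq.~(\ref{eq:watanabe}) describes the error for the output and the concepts together, whereas the comparison concerns the output alone.

In this study, we solve both problems for analytic networks and carry out the comparison.
\begin{enumerate}
\item The RLCT of Joint CBM is the sum of the RLCTs of the encoder and the head. The free energy of Sequential CBM has the same divergent terms (Theorem~\ref{thm:free}).
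\item The output error of each method is $\Lambda/n+o(1/n)$, where $\Lambda$ is given by a Gaussian integral and depends on the method (Theorem~\ref{thm:limit}).
\item If the singularities of the head are symmetric and interact with the error of the encoder, then Sequential CBM has a strictly smaller $\Lambda$ for all sufficiently accurate concept labels (Theorem~\ref{thm:compare}). No misspecification is involved.
\item The hypotheses hold for tanh networks with redundant units and sufficiently many inputs and concepts (Theorem~\ref{thm:tanh}). Moreover, the error of Joint CBM is not bounded by any universal multiple of that of Sequential CBM (Proposition~\ref{prop:ratio}).
\end{enumerate}
We build on Watanabe's renormalized posterior \cite{W09,W18} and on his use of Gaussian integration by parts \cite{W10}.
A frozen encoder displaces the head from its singularity by order $n^{-1/2}$.
Watanabe and Amari \cite{WA} studied displacements of this size for a particular one-stage model.
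The two-stage limit theorem and the comparison are, to our knowledge, new.

Section~\ref{sec:Frame} defines the inference methods.
Section~\ref{sec:Main} states the Main Theorems, and section~\ref{sec:Expansion} extends them to categorical variables.
Section~\ref{sec:Discuss} discusses their scope, and section~\ref{sec:Conclusion} concludes.
Appendix~\ref{sec:Singular} collects tools from singular learning theory, and appendix~\ref{sec:Proof} contains the proofs.

\section{Framework of Bayesian Inference}
\label{sec:Frame}
Let $N$, $K$, and $M$ be the numbers of inputs, concepts, and outputs.
The input distribution $q$ has compact support $\cX\subset\R^N$.
The encoder is $g_b:\R^N\to\R^K$ and the head is $f_a:\R^K\to\R^M$.
We assume that $(b,x)\mapsto g_b(x)$ and $(a,c)\mapsto f_a(c)$ are real analytic everywhere.
This covers any depth and width with linear, tanh, sigmoid, GELU, or Swish activations.
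Each of $b$ and $a$ ranges over a finite product of closed balls.
Their priors are independent, with continuous positive densities $\varphi_1(b)$ and $\varphi_2(a)$.

The true networks $g_0=g_{b_0}$ and $f_0=f_{a_0}$ belong to the model.
As in \cite{HS23}, the data $(x_i,c_i,y_i)_{i=1}^n$ are independent draws from $q(dx)\,p_1(c|g_0(x))\,p_2(y|f_0(g_0(x)))$, where
\begin{equation}
\label{eq:model}
p_1(c|\eta)\propto\exp\Big(-\frac\gamma2|c-\eta|^2\Big),\qquad
p_2(y|\eta)\propto\exp\Big(-\frac12|y-\eta|^2\Big).
\end{equation}
The constant $\gamma>0$ is the precision of the concept labels.

The marginal likelihood of the encoder, and that of the head on top of a given function $g$, are
\[
Z_1=\int\varphi_1(b)\prod_i p_1(c_i|g_b(x_i))\,db,\qquad
Z_2(g)=\int\varphi_2(a)\prod_i p_2(y_i|f_a(g(x_i)))\,da.
\]
Let $\varphi_1^*(b)$ and $\varphi_2^*(a|g)$ be the corresponding posteriors, and put $\bar g=\int g_b\,\varphi_1^*(b)\,db$.

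\begin{defi}[Joint and Sequential CBM]
Each method chooses an encoder $g$ as follows and then draws $a$ from $\varphi_2^*(a|g)$.
\begin{itemize}
\item $\jt$: $g=g_b$, where $b$ has density proportional to $\varphi_1^*(b)Z_2(g_b)$.
\item $\ct$: $g=g_b$, where $b$ has density $\varphi_1^*(b)$.
\item $\pl$: $g=\bar g$.
\end{itemize}
For $*\in\{\jt,\ct,\pl\}$, the average over $(a,g)$ is denoted by $\E_*$.
\end{defi}

The first method is the ordinary posterior, that is, Joint CBM.
The other two are versions of Sequential CBM.
The cut version freezes the posterior of the encoder, and the plug-in version freezes a single concept predictor.
The \emph{output generalization error} is
\[
G_n^*=\iint p_2(y|f_0(g_0(x)))\log\frac{p_2(y|f_0(g_0(x)))}{\E_*[p_2(y|f_a(g(x)))]}\,dy\,q(dx).
\]
The free energies are
\begin{gather*}
F_n^{\jt}=-\log Z_1-\log\int Z_2(g_b)\varphi_1^*(b)\,db,\\
F_n^{\ct}=-\log Z_1-\int\log Z_2(g_b)\,\varphi_1^*(b)\,db,\qquad
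F_n^{\pl}=-\log Z_1-\log Z_2(\bar g).
\end{gather*}
We write $nS_n$ for the negative log likelihood of all labels at the true parameter.

\section{Main Theorems}
\label{sec:Main}
Put $\cH_1=L^2(q;\R^K)$ and $\cH_2=L^2(q;\R^M)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$.
The error of the encoder, and the error of the head on the true concepts, are
\[
\Phi_1(b)=g_b-g_0\in\cH_1,\qquad \Phi_2(a)=f_a\circ g_0-f_0\circ g_0\in\cH_2.
\]
Let $(\lambda_j,m_j)$ be the RLCT and multiplicity of $\|\Phi_j\|^2$, with the convention $(0,1)$ if $\Phi_j\equiv0$.
Thus the prior mass of $\{\|\Phi_j\|^2\le1/n\}$ has the order of $r_j(n)=n^{-\lambda_j}(\log n)^{m_j-1}$.

\begin{thm}[Main Theorem 1]
\label{thm:free}
Joint CBM has RLCT $\lambda_1+\lambda_2$ and multiplicity $m_1+m_2-1$.
For all three methods,
\[
F_n^*=nS_n+(\lambda_1+\lambda_2)\log n-(m_1+m_2-2)\log\log n+O_p(1).
\]
\end{thm}

For the linear model $g_B(x)=Bx$, $f_A(c)=Ac$ with nondegenerate inputs, this gives the RLCT $(NK+M\operatorname{rank}B_0)/2$.
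It agrees with the value $(M+N)K/2$ of \cite[Theorem 3.1]{HS23} exactly when $\operatorname{rank}B_0=K$.
That rank condition is needed there to deduce $A=A_0$ from $AB_0=A_0B_0$.

The divergent terms of the free energy therefore cannot distinguish the methods.
We need an object finer than the RLCT.

\begin{defi}[Tangent Measures]
Let $\rho_{1,n}$ be the image of $\varphi_1/r_1(n)$ under $b\mapsto u=\sqrt n\,\Phi_1(b)$.
Let $\rho_{2,n}$ be the image of $\varphi_2/r_2(n)$ under $a\mapsto(a,v)=(a,\sqrt n\,\Phi_2(a))$.
The tangent measures $\rho_1$ and $\rho_2$ are their limits, tested against continuous functions with bounded support.
We also write $\rho_2$ for its marginal in $v$.
\end{defi}

The limits exist by Lemma~\ref{lem:tangent}.
They are homogeneous of degree $2\lambda_j$, which means $\rho_j(tE)=t^{2\lambda_j}\rho_j(E)$ for $t>0$.
In a regular model they are Lebesgue measures on the tangent spaces.

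\begin{defi}[Limit Model]
Let $\xi_1$ and $\xi_2$ be independent white noises on $\cH_1$ and $\cH_2$, that is, centered Gaussian processes with $\E[\xi_j(h)\xi_j(h')]=(h,h')$.
Put $\ell_j(h)=\xi_j(h)-\|h\|^2/2$.
Let $\av{\cdot}$ be the average over $u$ with weight $e^{\ell_1(u)}\rho_1(du)$.
Let $J_a:\cH_1\to\cH_2$ be multiplication by the Jacobian matrix $f_a'(g_0(x))$.
With $w=v+\gamma^{-1/2}J_au$, define
\begin{gather*}
z(u)=\int e^{\ell_2(w)}\rho_2(da,dv),\qquad W(u)=\frac1{z(u)}\int w\,e^{\ell_2(w)}\rho_2(da,dv),\\
W_{\jt}=\frac{\av{z(u)W(u)}}{\av{z(u)}},\qquad W_{\ct}=\av{W(u)},\qquad W_{\pl}=W(\av u).
\end{gather*}
\end{defi}

\begin{thm}[Main Theorem 2]
\label{thm:limit}
For every $\gamma>0$ and all three methods,
\[
\E[G_n^*]=\frac{\Lambda_*(\gamma)}n+o\Big(\frac1n\Big),\qquad \Lambda_*(\gamma)=\frac12\E\|W_*\|^2<\infty.
\]
Moreover, $\Lambda_{\jt}(\gamma)\le\lambda_1+\lambda_2$, and $\Lambda_*(\gamma)\to\lambda_2$ as $\gamma\to\infty$.
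\end{thm}

We now compare the coefficients. Two closed subspaces of $\cH_2$ are relevant:
\[
\cR=\{s:\rho_2\text{ is invariant under }v\mapsto v+ts\text{ for all }t\in\R\},\qquad
\cN=(\supp\rho_2)^\perp.
\]
The head moves like a regular model in the directions $\cR$, and it cannot move in the directions $\cN$.
For a regular head, $\cR+\cN=\cH_2$.

\begin{defi}[Symmetric and Ruled Heads]
The head is \emph{symmetric} if the measure $\rho_2$ on $\cH_2$ is invariant under $v\mapsto-v$.
It is \emph{ruled} if $\rho_2$ is a mixture of Lebesgue measures on finite-dimensional linear subspaces.
A ruled head is symmetric.
\end{defi}

Let $\mu$ and $\Sigma$ be the mean and the covariance operator of $v$ under the weight $e^{\ell_2(v)}\rho_2(dv)$.
They describe the posterior of a head that receives the true concepts.
Define two quadratic forms on $\cH_2$ by
\begin{equation}
\label{eq:Q}
Q_{\ct}(s)=\E\big[\|\Sigma s\|^2-(\mu,s)^2\big],\qquad
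Q_{\pl}(s)=\E\big[(s,\Sigma s)-(\mu,s)^2\big].
\end{equation}

\begin{thm}[Main Theorem 3]
\label{thm:compare}
Assume that $J_a$ is the same operator $J$ for all zeros $a$ of $\Phi_2$.
This holds whenever $g_0(\cX)$ has an interior point.
\begin{enumerate}
\item For $*\in\{\ct,\pl\}$, as $\gamma\to\infty$,
\[
\Lambda_{\jt}(\gamma)-\Lambda_*(\gamma)=\frac{D_*}\gamma+O(\gamma^{-3/2}),\qquad
D_*=\frac12\E\big\langle Q_*(Ju-J\av u)\big\rangle .
\]
\item Let $*=\ct$ and the head be symmetric, or let $*=\pl$ and the head be ruled.
Then $Q_*\ge0$, and $Q_*(s)=0$ if and only if $s\in\cR+\cN$.
Consequently $D_*\ge0$, and $D_*>0$ if and only if
\begin{equation}
\label{eq:interact}
Ju\notin\cR+\cN\quad\text{for some }u\in\supp\rho_1 .
\end{equation}
\item If $Ju\notin\cN^\perp$ for some $u\in\supp\rho_1$, then there is $C>0$ such that $\Lambda_{\ct}(\gamma)\ge C/\gamma$ and $\Lambda_{\pl}(\gamma)\ge C/\gamma$ for all $\gamma$.
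\end{enumerate}
\end{thm}

\begin{proof}[Sketch of Proof of Theorem \ref{thm:compare}]
Joint CBM differs from the cut version by the weight $z(u)$.
Expanding this weight in $\gamma^{-1/2}$ produces a correlation of no evident sign.
However, the homogeneity of $\rho_2$ gives a differential equation for $\mu$ as a function of $\xi_2$, which converts the correlation into $Q_{\ct}$.
The gradient of $(\mu,s)$ with respect to $\xi_2$ is $\Sigma s$.
For a symmetric head, $Q_{\ct}(s)$ is therefore the deficit in the Gaussian Poincar\'e inequality for $(\mu,s)$, and it vanishes only if $(\mu,s)$ is linear in the noise.
For $Q_{\pl}$, Anderson's inequality replaces the Poincar\'e inequality.
\end{proof}

The hypotheses hold for ordinary nonlinear networks.
By a \emph{redundant tanh network of width $H$} we mean a model $x\mapsto\sum_{h=1}^H\alpha_h\tanh(\theta_h\cdot x)$ whose true function has $H_0$ units, $1\le H_0<H$.
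The true vectors $\alpha_j^0$ are nonzero, and the $2H_0$ vectors $\pm\theta_j^0$ are distinct.
Each weight vector ranges over a ball centered at $0$, with a common radius that exceeds the norms of the true weights.

\begin{thm}[Main Theorem 4]
\label{thm:tanh}
Let the encoder and the head be redundant tanh networks of widths $H_1$ and $H_2$, with $N\ge4H_1^2K$ and $K\ge4H_2^2M$.
Suppose that $q$ has a density, $\cX$ has an interior point, and the Jacobian matrix of $g_0$ has rank $K$ somewhere.
Then there are $0<\gamma_0<\gamma_1<\infty$ such that
\begin{align*}
\Lambda_{\jt}(\gamma)&<\min\{\Lambda_{\ct}(\gamma),\Lambda_{\pl}(\gamma)\}&&\text{for all }\gamma<\gamma_0,\\
\Lambda_{\jt}(\gamma)&>\max\{\Lambda_{\ct}(\gamma),\Lambda_{\pl}(\gamma)\}&&\text{for all }\gamma>\gamma_1.
\end{align*}
\end{thm}

\section{Expansion of Main Theorems}
\label{sec:Expansion}
In many applications the concepts are binary and the output is a class.
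The number of concept labels may also differ from the number of output labels.
To cover these cases, replace (\ref{eq:model}) by exponential families
\[
p_1(c|\eta)=\exp(\eta\cdot c-\Psi_1(\eta)),\qquad p_2(y|\eta)=\exp(\eta\cdot y-\Psi_2(\eta))
\]
with respect to fixed base measures.
We assume that each $\Psi_j$ is finite everywhere and has a positive definite Hessian.
Gaussian, Bernoulli, and categorical distributions, and their products, are included.
For a categorical variable, $\eta$ consists of the logit differences from a reference class.

The inputs $x_1,x_2,\dots$ are independent draws from $q$.
We observe $c_i$ for $i\le n'$ and $y_i$ for $i\le n$, all conditionally independent given the inputs.
The role of the precision is now played by $\gamma=\lim n'/n\in(0,\infty)$.
We equip $\cH_j$ with the inner product $\int h^\top I_jh'\,dq$, where $I_1(x)=\Psi_1''(g_0(x))$ and $I_2(x)=\Psi_2''(f_0(g_0(x)))$.

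\begin{thm}[Expansion of Main Theorems]
\label{thm:expand}
In this setting, the free energy formula of Theorem~\ref{thm:free} and Theorems~\ref{thm:limit}--\ref{thm:tanh} hold as stated.
\end{thm}

For the networks of Theorem~\ref{thm:tanh}, freezing is thus better when concept labels are plentiful, and joint training is better when they are scarce.

\section{Discussion}
\label{sec:Discuss}
We first explain the role of the hypotheses in Theorem~\ref{thm:compare}.
If both parts are regular, the limit model is a Gaussian linear model.
The Gauss--Markov theorem then gives the classical order $\Lambda_{\jt}\le\Lambda_{\ct}=\Lambda_{\pl}$ for every $\gamma$.
Hence the reversal is caused by singularities.

Singularity alone does not decide the sign.
Take $g_b(x)=x+b$ and $f_a(c)=c+|a|^2$, where $a\in\R^2$ and the true parameters $a_0=0$, $b_0=0$ are interior points.
Then $\rho_2$ is Lebesgue measure on a half-line of constant functions.
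A truncated standard normal distribution has variance $\Sigma<1$, while $\E\mu^2=2\lambda_2=1$ by Lemma~\ref{lem:gauss}.
Both $D_{\ct}$ and $D_{\pl}$ are negative, so the symmetry assumption cannot be dropped.

Next, we consider the size of the effect.
For a symmetric head in Theorem~\ref{thm:compare}, Eq.~(\ref{eq:Wexp}) below gives $\Lambda_*=\lambda_2+O(1/\gamma)$, because $\mu$ is odd and $\Sigma$ is even in $\xi_2$.
A positive gain $D_*/\gamma$ therefore appears at the leading order of the cost of not knowing the concepts.
Outside this regime, the ratio of the errors can be arbitrarily large in either direction.
One direction follows from Theorem~\ref{thm:compare}(3) and the bound $\Lambda_{\jt}\le\lambda_1+\lambda_2$.
The other occurs already in linear networks with an uninformative concept, where $J_a$ is not identified.

\begin{prop}[Unbounded Advantage of Sequential CBM]
\label{prop:ratio}
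Let $K=1$, $g_0=0$, $f_a(c)=ac$ with $a\in\R^M$, and $\int xx^\top dq=I$.
Let each weight vector or matrix be uniform on its Euclidean unit ball.
Fix $M$, and put $R_N=\limsup_{\gamma\to0}\Lambda_{\ct}(\gamma)/\Lambda_{\jt}(\gamma)$.
\begin{enumerate}
\item If $g_b(x)=b\cdot x$, as in the architecture of \cite{HS23}, then $\limsup_{N\to\infty}R_N\le1/4$.
\item If $g_b(x)=\beta^\top Bx$ with $\beta\in\R^H$, $B\in\R^{H\times N}$, and fixed $H>M$, then $\lim_{N\to\infty}R_N=0$.
\end{enumerate}
\end{prop}

Here Joint CBM uses the empty concept to fit noise in the output labels.
This is a form of leakage that harms the accuracy itself.

This study has several limitations.
Like Eq.~(\ref{eq:watanabe}), our results fix the true distribution and $\gamma$ and let $n\to\infty$.
They are consistent with the optimality of Joint CBM on average over the prior, because true networks with redundant units have prior probability zero.
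We assume that the model is correct and analytic, which excludes ReLU.
The dimension conditions in Theorem~\ref{thm:tanh} are only sufficient, and we do not prove that the errors cross just once.

\section{Conclusion}
\label{sec:Conclusion}
We extended singular learning theory to the two-stage inference of Sequential CBM with analytic networks of any depth.
Joint and Sequential CBM share the divergent terms of the free energy, but their output errors differ.
For redundant tanh networks with enough inputs and concepts, freezing the encoder strictly improves generalization once the concept labels are accurate.
Protecting the concepts from the output labels therefore need not cost accuracy.
Locating the crossing point and treating incomplete concept sets remain open.

\appendix
\section{Singular Learning Theory}
\label{sec:Singular}
This appendix puts Watanabe's theory into the form that we need.
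The letter $C$ denotes positive constants that may change from line to line.
We drop the index $j$ when it is irrelevant.
We use resolution of singularities and the asymptotics of the state density as follows; see \cite[Chapters 2, 4, 6]{W09} and \cite[Chapters 5, 6]{W18}.

\begin{thm}[Hironaka, Watanabe]
\label{thm:resolution}
Let $\Phi\not\equiv0$, and let $d$ be the parameter dimension.
There are finitely many charts $\pi$, analytic near $[0,1]^d$, with the following properties.
The prior is the sum of the images of measures $t^h\psi(t)\,dt$ on $[0,1]^d$, where $\psi\ge0$ is continuous and $\psi(0)>0$.
The function $\|\Phi(\pi(t))\|$ is $t^k$ times a positive analytic function.
Here $h$ and $k$ are multi-indices that depend on the chart.

The minimum of all $(h_i+1)/(2k_i)$ is $\lambda$, and the largest number of indices attaining it in one chart is $m$.
In a chart with $m$ such indices, let $t'$ denote the remaining coordinates.
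For continuous $\chi$ with compact support in $[0,1]^d\times[0,\infty)$,
\[
\frac1{r(n)}\int\chi(t,\sqrt n\,t^k)\,t^h\,dt\longrightarrow
C\iint\chi((0,t'),\tau)\,\tau^{2\lambda-1}(t')^{h'-2\lambda k'}\,d\tau\,dt' .
\]
In the other charts the limit is zero.
\end{thm}

A \emph{brick} is a set $\cK=\{\sum_it_ih_i:|t_i|\le1\}$, where the $h_i$ are continuous on $\cX$ and $\sum_i\|h_i\|_\infty<\infty$.
It is convex, symmetric, and compact in the supremum norm.
Since $\cX=\supp q$, the $L^2$ norm gives it the same topology.
Put $|h|_*=\inf\{t>0:h\in t\cK\}$, so that $\|h\|_\infty\le C|h|_*$.
The \emph{cone} of $\cK$ is $\{h:|h|_*\le\|h\|\}$, and its bounded closed subsets are compact.

Finite unions and pointwise products of bricks are contained in bricks.
So is the image of a compact set under an analytic map with values in $C(\cX)$.
Indeed, one covers the set by finitely many polydiscs on which the power series converges absolutely.

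\begin{lem}
\label{lem:tangent}
The values of $\Phi_j$ lie in the cone of a brick.
The limit $\rho_j$ exists, is nonzero, and is homogeneous of degree $2\lambda_j$.
The measure $\rho_2$ is carried by $\{\Phi_2(a)=0\}$.
The measures $\rho_{j,n}$ $(n\ge2)$ and $\rho_j$ all satisfy
\begin{equation}
\label{eq:volume}
\rho(\|\cdot\|\le1)\ge1/C,\qquad \rho(\|\cdot\|\le T)\le CT^{2\lambda_j}\quad(T\ge1).
\end{equation}
\end{lem}

\begin{proof}
The case $\Phi\equiv0$ is trivial.
Otherwise, expand $\Phi\circ\pi$ at any point of the cube as a power series with coefficients in $C(\cX)$.
Since $\|\Phi\circ\pi\|\le Ct^k$, every term that is not locally divisible by $t^k$ has a coefficient that vanishes in $L^2$, and hence on $\cX$.
Thus $\Phi(\pi(t))=t^ke(t)$, where $e$ is analytic with values in $C(\cX)$ and $\|e(t)\|$ is bounded below.
A multiple of a brick containing all $e(t)$ proves the first claim.

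Now $\sqrt n\,\Phi(\pi(t))=\tau e(t)$ with $\tau=\sqrt n\,t^k$.
Theorem~\ref{thm:resolution} gives the limit and its stated properties.
It also shows that the prior mass of $\{\|\Phi\|\le\eta\}$ is comparable to $\eta^{2\lambda}\log^{m-1}(e+1/\eta)$ for $\eta\le1$, which implies (\ref{eq:volume}).
\end{proof}

\begin{lem}
\label{lem:moment}
Let $\rho$ satisfy (\ref{eq:volume}), and let $-C\|v\|^2-Y\le\ell\le-\|v\|^2/C+Y$ with $Y\ge1$.
Then $|\log\int e^\ell d\rho|\le C'Y$.
The $p$-th moment of $\|v\|$ under the normalized weight $e^\ell d\rho$ is at most $C_pY^{p/2}$.
\end{lem}

\begin{proof}
The unit ball gives $\int e^\ell d\rho\ge e^{-Y}/C'$.
On $\{\|v\|^2>4CY\}$ we have $e^\ell\le e^{-Y}e^{-\|v\|^2/(2C)}$.
Finally, $\int(1+\|v\|^p)e^{-\|v\|^2/(2C)}d\rho$ is bounded by (\ref{eq:volume}).
Both claims follow.
\end{proof}

Realize a white noise as the limit of $\xi^{(k)}=\sum_{i\le k}\zeta_i(e_i,\cdot)$, where $(e_i)$ is an orthonormal basis and the $\zeta_i$ are independent standard normal variables.
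The supremum of a continuous linear functional over a brick is at most the sum of its absolute values at the $h_i$.
Hence $\xi^{(k)}$ converges uniformly on $\cK$ in every $L^p$.
The limit $\xi$ is linear and continuous on $\cK$, and $\sup_\cK|\xi|$ has all moments.

Let $\rho$ be a nonzero measure on the cone of $\cK$, finite on bounded sets and homogeneous of degree $2\lambda$.
Put $\ell(v)=\xi(v)-\|v\|^2/2$ and $Z(\xi)=\int e^{\ell}d\rho$.
Let $\mu$, $\Sigma$, and $\kappa$ be the mean, covariance, and third central moment of $e^\ell d\rho/Z$.
Let $\partial_s$ be the derivative along the shift $\xi\mapsto\xi+t(s,\cdot)$, which we abbreviate to $\xi+ts$, and let $\nabla$ be the corresponding gradient.
Then
\[
\nabla\log Z=\mu,\qquad\partial_s\mu=\Sigma s,\qquad\partial_s(\Sigma s)=\kappa(s,s,\cdot).
\]
For a vector field $U$, put $\nabla^*U=\xi(U)-\tr\nabla U$.
Gaussian integration by parts reads
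\begin{equation}
\label{eq:ibp}
\E[F\,\nabla^*U]=\E(\nabla F,U).
\end{equation}
We use it only when $F$ and $U$ are polynomial in values of $\xi$ and in posterior moments.
It then follows from the finite-dimensional formula for $\xi^{(k)}$, since Lemma~\ref{lem:moment} gives uniform integrability as $k\to\infty$.

\begin{lem}
\label{lem:gauss}
We have $\nabla^*\mu=\|\mu\|^2-2\lambda$ and $\E\|\mu\|^2=2\lambda$.
If $(\mu,s)=0$ almost surely, then $s\perp\supp\rho$.
\end{lem}

\begin{proof}
By homogeneity, $\int e^{\ell(tv)}\rho(dv)=t^{-2\lambda}Z$.
Differentiating at $t=1$ gives $\xi(\mu)-\tr\Sigma-\|\mu\|^2=-2\lambda$, which is Watanabe's identity.
Taking $F=1$ in (\ref{eq:ibp}) gives the expectation.
If $(\mu,s)=0$ almost surely, then $\E(s,\Sigma s)=\E[\xi(s)(\mu,s)]=0$.
Thus $(v,s)$ has posterior mean and variance zero, and it vanishes $\rho$-almost everywhere.
\end{proof}

\section{Proofs of Claims}
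\label{sec:Proof}
We prove the asymptotic formulas in the setting of section~\ref{sec:Expansion}.
The model (\ref{eq:model}) reduces to that setting with $n'=n$, after replacing $g_b$ by $\sqrt\gamma\,g_b$ and $f_a(c)$ by $f_a(c/\sqrt\gamma)$.
This replaces $J_a$ by $\gamma^{-1/2}J_a$ and only multiplies $\rho_1$ by a constant.
The proofs below therefore also establish Theorem~\ref{thm:expand}.
Put $\varepsilon=\gamma^{-1/2}$ and $\varepsilon_n=\sqrt{n/n'}$.

\begin{proof}[Proof of Theorems \ref{thm:free} and \ref{thm:limit}]
The Kullback--Leibler divergence of Joint CBM is comparable to $\|\Phi_1\|^2+\|f_a\circ g_b-f_0\circ g_0\|^2$.
Since $\|f_a\circ g_b-f_a\circ g_0\|\le C\|\Phi_1\|$, it is also comparable to $\|\Phi_1(b)\|^2+\|\Phi_2(a)\|^2$.
Its sublevel set at height $1/n$ thus has prior mass of order $r_1(n)r_2(n)$.
This gives the RLCT and its multiplicity.

(1) \emph{Local variables.}
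Let $\cK_1$ be a brick for $\Phi_1$ as in Lemma~\ref{lem:tangent}.
The function $J(a,b)=\int_0^1f_a'(g_0+t\Phi_1(b))\,dt$ is analytic in $(a,b)$, and $J(a,b_0)=J_a$.
Choose a brick $\cK_2$ for $\Phi_2$ that also contains $J(a,b)\cK_1$ for all $a$ and $b$.

For $g$ in the closed convex hull of $\{g_b\}$, put
\[
u=\sqrt{n'}(g-g_0),\qquad v=\sqrt n\,\Phi_2(a),\qquad w_n=\sqrt n\,(f_a\circ g-f_0\circ g_0).
\]
Taylor's formula gives
\begin{equation}
\label{eq:taylor}
w_n=v+\varepsilon_nJ_au+n^{-1/2}R,\qquad\|R\|_\infty\le C|u|_*^2,\qquad\|w_n-v\|_\infty\le C|u|_*,
\end{equation}
where $R=\varepsilon_n^2\int_0^1(1-t)f_a''(g_0+tu/\sqrt{n'})[u,u]\,dt$.
For $|u|_*\le T$, the function $R$ stays in a compact subset of $C(\cX)$ that does not depend on $n$.
If $g=g_b$, we also have $w_n=v+\varepsilon_nJ(a,b)u$, and so
\begin{equation}
\label{eq:inmodel}
|w_n|_*\le\|v\|+C\|u\|.
\end{equation}

(2) \emph{Empirical processes.}
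Put $\tilde y_i=y_i-\E[y_i|x_i]$, and define
\[
\xi_{2,n}(h)=n^{-1/2}\sum_{i\le n}\tilde y_i\cdot h(x_i),\qquad
\|h\|_n^2=n^{-1}\sum_{i\le n}h(x_i)^\top I_2(x_i)h(x_i).
\]
Define $\xi_{1,n}$ and the empirical norm on $\cH_1$ in the same way from the $n'$ concept labels.
The Marcinkiewicz--Zygmund inequality bounds the $L^p$ norm of $\xi_{j,n}(h)$ by $C_p\|h\|_\infty$.
Summing over the generators of the bricks, we see that
\[
Y_n=1+\sup_{\cK_1}|\xi_{1,n}|+\sup_{\cK_2}|\xi_{2,n}|+n^{-1}\sum_{i\le n}|\tilde y_i|
\]
is bounded in every $L^p$.
The tails of these sums are uniformly small, and the two processes are uncorrelated.
By the central limit theorem, $(\xi_{1,n},\xi_{2,n})$ therefore converges in law to $(\xi_1,\xi_2)$ in $C(\cK_1)\times C(\cK_2)$.

The same inequality, applied to products of generators, shows that $\sup_{\cK_j}|\|h\|_n^2-\|h\|^2|$ is $O(n^{-1/2})$ in every $L^p$.
Outside an event of probability $O(n^{-2})$, we thus have $\frac12\|h\|^2\le\|h\|_n^2\le\frac32\|h\|^2$ on both cones.
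We may discard that event, because $G_n^*$ is bounded by convexity and compactness.

Finally, $|\xi_{2,n}(n^{-1/2}R)|\le CY_n|u|_*^2$.
This quantity tends to zero in probability, uniformly over $a$ and $|u|_*\le T$, by the law of large numbers applied to a finite net of the functions $R$.

(3) \emph{Posterior bounds.}
The log likelihood ratio of the output labels is $L_2=\xi_{2,n}(w_n)-B_n$, where $B_n$ is the sum of the first-order Taylor remainders of $\Psi_2$.
All natural parameters stay in a compact set, so
\begin{equation}
\label{eq:bregman}
\|w_n\|_n^2/C\le B_n\le C\|w_n\|_n^2,\qquad B_n=\tfrac12\|w_n\|_n^2+O(n^{-1/2}\|w_n\|_\infty^3).
\end{equation}
The ratio $L_1$ of the concept labels has the same form, with $u$ in place of $w_n$.
Lemma~\ref{lem:moment} now applies in three situations.
\begin{itemize}
\item It applies to $L_1$ and $\rho_{1,n'}$, with $Y=CY_n^2$.
\item By (\ref{eq:taylor}), it applies to $L_2$ and $\rho_{2,n}$ for fixed $u$, with $Y=CY_n^2(1+|u|_*^2)$.
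\item It applies to $L_1+L_2$ and $\rho_{1,n'}\otimes\rho_{2,n}$, with the norm $\max(\|u\|,\|v\|)$ and $Y=CY_n^2$.
Here we use (\ref{eq:inmodel}) and $\|u\|^2+\|w_n\|_n^2\ge(\|u\|^2+\|v\|^2)/C$.
\end{itemize}
By convexity of $|\cdot|_*$, the value of $u$ at $g=\bar g$ satisfies $|u|_*\le CY_n$.
For all three methods, we obtain
\begin{equation}
\label{eq:moments}
\big|F_n^*-nS_n+\log(r_1(n')r_2(n))\big|\le CY_n^4,\qquad \E_*\|w_n\|_\infty^p\le C_pY_n^{2p}.
\end{equation}
The first bound proves the free energy formula.

(4) \emph{Convergence of the posterior means.}
By Skorokhod's theorem, we couple the datasets so that the convergences in step (2), and that of $Y_n$, hold almost surely.
Fix a realization.
By (\ref{eq:taylor}) and (\ref{eq:bregman}), the quantities $L_1-\ell_1(u)$, $L_2-\ell_2(w)$, and $\|w_n-w\|_\infty$ tend to zero uniformly on $\{|u|_*\le T,\ \|v\|\le T\}$.

The limiting integrands are continuous on the corresponding compact set of $(u,a,v)$, and hence equicontinuous in $u$.
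By step (3), the integrands have uniform Gaussian tails in $v$.
Lemma~\ref{lem:tangent} therefore shows that the mean of $w_n$ under $\varphi_2^*(\cdot|g)$ equals $W(u)+o(1)$, uniformly for $|u|_*\le T$.
Its norm is at most $CY_n(1+|u|_*)$.

Likewise, the law of $u$ under $\varphi_1^*$ converges to $\av\cdot$, with uniform Gaussian tails.
This proves $\E_*[w_n]\to W_*$ for the cut and plug-in methods.
For the joint method, apply the same convergence to the product measure and use the third bound in step (3).

(5) \emph{Generalization error.}
Fix $x$ and put $\Delta=n^{-1/2}w_n(x)$, which is bounded.
The log likelihood ratio $l$ of a new label $y$ satisfies $|l|\le C(1+|y|)|\Delta|$.
Expanding $t\mapsto\log\E_*e^{tl}$ on $[0,1]$ gives
\[
\log\E_*e^l=\E_*l+\tfrac12\mathrm{Var}_*(l)+O\big(e^{C|y|}\E_*|\Delta|^3\big).
\]
Average this over $y$, which has all exponential moments.
Up to $O(\E_*|\Delta|^3)$, the first term becomes $-\frac12\E_*[\Delta^\top I_2\Delta]$, and the second becomes $\frac12\E_*[\Delta^\top I_2\Delta]-\frac12\E_*[\Delta]^\top I_2\E_*[\Delta]$.
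Hence
\[
nG_n^*=\tfrac12\|\E_*w_n\|^2+O\big(n^{-1/2}\E_*\|w_n\|_\infty^3\big).
\]
By (\ref{eq:moments}) this is uniformly integrable, and step (4) gives $n\E[G_n^*]\to\Lambda_*$.

(6) \emph{Remaining claims.}
The bounds of step (3) also hold in the limit model, uniformly for $0\le\varepsilon\le1$.
Thus $W_*\to\mu$ in $L^2$ as $\varepsilon\to0$, and $\Lambda_*\to\lambda_2$ by Lemma~\ref{lem:gauss}.
The image of $\rho_1\otimes\rho_2$ under $(u,a,v)\mapsto(u,w)$ is homogeneous of degree $2(\lambda_1+\lambda_2)$ on $\cH_1\oplus\cH_2$.
It is finite on bounded sets and lies in the cone of a brick, since $\|v\|\le\|w\|+C\|u\|$.
The second component of its posterior mean is $W_{\jt}$.
Lemma~\ref{lem:gauss} gives $\Lambda_{\jt}\le\lambda_1+\lambda_2$.
\end{proof}

Next, we prove the comparison theorem.

\begin{proof}[Proof of Theorem \ref{thm:compare}]
If $g_0(\cX)$ has an interior point, then $\Phi_2(a)=0$ implies $f_a=f_0$ by analyticity, and so $J_a=J_{a_0}$.
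Below, $\xi$, $\ell$, $Z$, and $\kappa$ refer to $\xi_2$ and $\rho_2$.

(1) \emph{Expansion.}
With $s=Ju$, we have $z(u)=e^{\ell(\varepsilon s)}Z(\xi-\varepsilon s)$ and $W(u)=\varepsilon s+\mu(\xi-\varepsilon s)$.
Put $S(s)=\xi(s)-(\mu,s)$. Then
\begin{equation}
\label{eq:Wexp}
\partial_\varepsilon\log z(u)\big|_{\varepsilon=0}=S(s),\qquad
W(u)=\mu+\varepsilon(I-\Sigma)s+\tfrac12\varepsilon^2\kappa(s,s,\cdot)+O(\varepsilon^3).
\end{equation}
Let $\tilde s=s-\av s$.
Since $W_{\jt}-W_{\ct}=\av{(z-\av z)(W-\av W)}/\av z$, we get
\begin{align*}
W_{\jt}-W_{\ct}&=\varepsilon^2\av{S(\tilde s)(I-\Sigma)\tilde s}+O(\varepsilon^3),\\
W_{\ct}-W_{\pl}&=\tfrac12\varepsilon^2\av{\kappa(\tilde s,\tilde s,\cdot)}+O(\varepsilon^3).
\end{align*}
These remainders are $O(\varepsilon^3)$ in every $L^p$.
Indeed, the first three derivatives of each $W_*$ in $\varepsilon$ are obtained by products and posterior averages from $w$, $s$, $\xi(s)-(w,s)$, and $\|s\|^2$.
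By Lemma~\ref{lem:moment}, they are bounded on $[0,1]$ by a polynomial in $\sup_{\cK_1}|\xi_1|+\sup_{\cK_2}|\xi_2|$.
As $W_*=\mu+O(\varepsilon)$, it follows that
\begin{align}
\label{eq:gap1}
\Lambda_{\jt}-\Lambda_{\ct}&=\varepsilon^2\,\E\av{S(\tilde s)\,(\mu,(I-\Sigma)\tilde s)}+O(\varepsilon^3),\\
\label{eq:gap2}
\Lambda_{\ct}-\Lambda_{\pl}&=\tfrac12\varepsilon^2\,\E\av{\kappa(\tilde s,\tilde s,\mu)}+O(\varepsilon^3).
\end{align}

Both $\tilde s$ and $\av\cdot$ are independent of $\xi$.
It therefore suffices to evaluate the expectations for a fixed $s\in\cH_2$.
Differentiate the identity $\nabla^*\mu=\|\mu\|^2-2\lambda_2$ once and twice along $s$:
\begin{align}
\label{eq:euler1}
\nabla^*(\Sigma s)+(\mu,s)&=2(\mu,\Sigma s),\\
\label{eq:euler2}
\nabla^*\kappa(s,s,\cdot)+2(s,\Sigma s)&=2\|\Sigma s\|^2+2\kappa(s,s,\mu).
\end{align}
Write $S=S(s)$, so that $\nabla S=(I-\Sigma)s$.
Eq.~(\ref{eq:euler1}) becomes $\nabla^*\nabla S=S+2(\mu,\nabla S)$.
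Multiply by $S$ and apply (\ref{eq:ibp}).
Using $\E[\xi(s)(\mu,s)]=\E(s,\Sigma s)$, we obtain
\[
2\E[S\,(\mu,\nabla S)]=\E\|\nabla S\|^2-\E S^2=\E\|\Sigma s\|^2-\E(\mu,s)^2=Q_{\ct}(s).
\]
The expectation of (\ref{eq:euler2}) gives $\E\kappa(s,s,\mu)=Q_{\pl}(s)-Q_{\ct}(s)$.
Substituting these into (\ref{eq:gap1}) and (\ref{eq:gap2}) proves the first assertion.

(2) \emph{Both forms vanish on $\cR+\cN$.}
If $s\in\cN$, then $(\mu,s)=0$ and $\Sigma s=0$.
If $s\in\cR$, then $\int e^{\ell(v+ts)}\rho_2(dv)$ does not depend on $t$.
This gives $(\mu,s)=\xi(s)$, and hence $\Sigma s=s$.
Also $\cR\perp\cN$, since an element of $\cR$ is a difference of two points of $\supp\rho_2$.
The claim follows from (\ref{eq:Q}).
We note for later use that $\dim\cR\le\E\|\mu\|^2=2\lambda_2$.

(3) \emph{The form $Q_{\ct}$.}
For a symmetric head, $(\mu,s)$ is odd in $\xi$, so its mean is zero.
The Gaussian Poincar\'e inequality gives $Q_{\ct}(s)\ge0$.
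By the Wiener chaos expansion \cite[Chapter 1]{Nualart}, equality forces $(\mu,s)=\xi(s')$ and $\Sigma s=s'$ almost surely, for some fixed $s'$.
Then $\nabla^*(\Sigma s)=\xi(s')=(\mu,s)$, and (\ref{eq:euler1}) gives $(\mu,s-s')=0$.
By Lemma~\ref{lem:gauss}, $s-s'\in\cN$.

It remains to show $s'\in\cR$.
We have $\partial_{s'}\log Z=\xi(s')$ almost surely.
By the Cameron--Martin theorem and continuity, for almost every $\xi$ this holds at $\xi+h$ for all $h\in\cH_2$.
Fix such a $\xi$.
Integration along $s'$ yields
\[
\int e^{\ell(v+ts')+(h,v+ts')}\rho_2(dv)=\int e^{\ell(v)+(h,v)}\rho_2(dv)\qquad(t\in\R,\ h\in\cH_2).
\]
By uniqueness of Laplace transforms, $\rho_2$ and its translate by $ts'$ agree after multiplication by $e^\ell>0$.
Hence $s'\in\cR$.

(4) \emph{The form $Q_{\pl}$.}
Let $\rho_2=\int\mathrm{Leb}_V\,\omega(dV)$.
Almost every $V$ lies in $\supp\rho_2$, and so is orthogonal to $\cN$.
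Put $P(t)=\int e^{\ell(v+ts)}\rho_2(dv)$. Then
\[
P''(0)/Z=S(s)^2+(s,\Sigma s)-\|s\|^2,\qquad \E[P''(0)/Z]=-Q_{\pl}(s).
\]
Let $s_V$ be the projection of $s$ onto $V^\perp$, and put $Z_V=\int_Ve^{\ell(v)}dv$.
Since $\int_Ve^{\ell(v+ts)}dv=e^{\ell(ts_V)}Z_V$, we have
\begin{equation}
\label{eq:ruled}
Q_{\pl}(s)=\int\E\Big[\frac{Z_V}{Z}\big(\|s_V\|^2-\xi(s_V)^2\big)\Big]\omega(dV).
\end{equation}
Fubini's theorem applies because $\int(Z_V/Z)\,d\omega=1$ and $\int(Z_V/Z)\xi(s_V)^2d\omega\le S(s)^2+(s,\Sigma s)$.

Fix $V$ with $s_V\ne0$, and put $e=s_V/\|s_V\|$.
Decompose $\xi=\zeta+\tau e+\xi'$ into independent parts, with $\zeta\in V$ and $\tau=\xi(e)$.
The factor $Z_V$ is the reciprocal of the Gaussian density of $\zeta$.
Hence the expectation in (\ref{eq:ruled}) equals $\|s_V\|^2\E[(1-\tau^2)k(\tau)]$, where
\[
k(\tau)=\E_{\xi'}\int_V\frac{d\zeta}{Z(\zeta+\tau e+\xi')}>0 .
\]
The function $Z$ is convex and even, so the superlevel sets of $1/Z$ are convex and symmetric.
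Anderson's inequality \cite{Anderson,Bogachev} states that, for such a set $E$, a centered Gaussian measure of $E+\tau e$ is nonincreasing in $|\tau|$.
Insert the factor $e^{-\eta\|\zeta\|^2}$ and let $\eta\downarrow0$.
It follows that $k$ is even and nonincreasing in $|\tau|$.
Therefore
\begin{equation}
\label{eq:anderson}
\E[(1-\tau^2)k(\tau)]=\E[(1-\tau^2)(k(\tau)-k(1))]\ge0,
\end{equation}
which proves $Q_{\pl}\ge0$.

Suppose $s_V\notin\cN$.
Then $V\oplus\R e$ meets $\cN$ only at $0$, because $V\perp\cN$.
We can thus choose finitely many bounded sets $E_i$ of positive $\rho_2$-measure whose barycenters $v_i$, viewed as linear functionals, separate the points of $V\oplus\R e$.
Jensen's inequality on $E_i$ and $-E_i$ gives
\[
\log Z(\xi)\ge\max_i|\xi(v_i)|-C\ge(\|\zeta\|+|\tau|)/C-\max_i|\xi'(v_i)|-C.
\]
Hence $k(\tau)\to0$ as $|\tau|\to\infty$, and (\ref{eq:anderson}) is strict.
Consequently $Q_{\pl}(s)=0$ forces $s_V\in\cN$ for almost every $V$.
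The projection of $s$ onto $\cN^\perp$ is then $s-s_V$.
It lies in almost every $V$, so it belongs to $\cR$.

(5) \emph{The coefficient $D_*$.}
In both cases, $Q_*$ is a bounded nonnegative form with kernel $\cR+\cN$.
Thus $D_*=0$ if and only if, almost surely, $Ju-J\av u\in\cR+\cN$ for every $u\in\supp\rho_1$.
Since $0\in\supp\rho_1$, this is the negation of (\ref{eq:interact}).

(6) \emph{The third assertion.}
Choose a unit vector $e\in\cN$ such that $(Ju,e)\ne0$ for some $u\in\supp\rho_1$.
For both sequential methods, $(W_*,e)=\varepsilon(J\av u,e)$.
Lemma~\ref{lem:gauss}, applied to $\rho_1$, shows that $\E(J\av u,e)^2>0$.
This number does not depend on $\gamma$.
\end{proof}

For Theorem~\ref{thm:tanh} we need the tangent measure of a tanh network.
Switching off the redundant units is the classical way to bound its RLCT \cite{W01}.
We show that, for large input dimension, such configurations carry the whole tangent measure.

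\begin{lem}
\label{lem:tanh}
Consider a redundant tanh network of width $H$ with $d_{\rm in}$ inputs and $d_{\rm out}$ outputs, where $d_{\rm in}\ge4H^2d_{\rm out}$.
Suppose that its input distribution has compact support with an interior point.
Then its tangent measure is a mixture of Lebesgue measures on subspaces.
The closed span of its support is the $L^2$ closure of the continuous odd functions.
\end{lem}

\begin{proof}
Define the vector-valued measure
\[
\sigma=\sum_{h\le H}\alpha_h(\delta_{\theta_h}-\delta_{-\theta_h})-\sum_{j\le H_0}\alpha_j^0(\delta_{\theta_j^0}-\delta_{-\theta_j^0}),
\]
so that $2\Phi(x)=\int\tanh(\theta\cdot x)\,\sigma(d\theta)$.
Suppose $\|\Phi\|\le\eta$ with $\eta$ small, and put $p=4H-1$.

(1) \emph{Test functions.}
The power series coefficients that vanish in the proof of Lemma~\ref{lem:tangent} are analytic in $x$.
They vanish on an open set, and hence everywhere.
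Thus, in each chart, every $x$-derivative of $\Phi$ at $x=0$ is divisible by $t^k$, and so it is $O(\|\Phi\|)$.
All odd Taylor coefficients of $\tanh$ are nonzero, and the even moments of $\sigma$ vanish.
Therefore all moments of $\sigma$ of degree at most $p$ are $O(\eta)$.

Kergin interpolation \cite{Kergin,Micchelli} gives, for any $p+1$ points in a fixed ball and any $\chi\in C^p$, a polynomial of degree at most $p$ that agrees with $\chi$ at these points.
Its coefficients are at most $C\|\chi\|_{C^p}$, uniformly in the points.
Since $\sigma$ has at most $p+1$ atoms,
\begin{equation}
\label{eq:test}
\Big|\int\chi\,d\sigma\Big|\le C\eta\|\chi\|_{C^p}.
\end{equation}
In particular, if a point of the list $(\pm\theta_h,\pm\theta_j^0)$ is at distance at least $r\le1$ from all the others, then its weight is at most $C\eta r^{-p}$.

(2) \emph{Matching the true units.}
Fix $r_0\le1$ such that the balls of radius $2r_0$ around the points $\pm\theta_j^0$ are disjoint.
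Apply (\ref{eq:test}) to a bump function at $\theta_j^0$.
After a possible change of sign, some unit satisfies $|\theta_h-\theta_j^0|\le r_0$ and $|\alpha_h|\ge|\alpha_j^0|/(2H)$.
We call it a \emph{match} of the $j$-th true unit.
Different true units have different matches.
There are finitely many choices of matches and signs.
Fix one, number the matches $1,\dots,H_0$, and denote the other units by $(\alpha',\theta')$.

Let $\chi_j$ equal $1$ on the $r_0$-ball around $\theta_j^0$ and vanish outside the $2r_0$-ball.
Apply (\ref{eq:test}) to $\chi_j$ and to its products with the coordinates.
Given $(\alpha',\theta')$, this determines $\alpha_j$ and $\alpha_j\theta_j^\top$ up to $O(\eta)$.
Hence $(\alpha_j,\theta_j)$ lies in a set of diameter $O(\eta)$, at distance $O(\eta+|\alpha'|)$ from $(\alpha_j^0,\theta_j^0)$.

(3) \emph{The other units.}
Let $r=r(\theta')$ be the minimum of $r_0$ and the pairwise distances in the list $(\pm\theta_h',\pm\theta_j^0)$.
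We claim that $|\alpha'|\le C\eta r^{-p}$.
If every match is within $r/4$ of its true unit, then each $\theta_h'$ is isolated at distance $r/2$, and step (1) applies.
Otherwise some $\theta_j^0$ is isolated at distance $r/4$.
Then $\eta r^{-p}\ge|\alpha_j^0|/C$, and the claim follows from compactness.

Put $d_0=H_0(d_{\rm in}+d_{\rm out})+(H-H_0)d_{\rm out}$.
For fixed $\theta'$, the remaining $d_0$ parameters thus lie in a set of volume at most
\begin{equation}
\label{eq:dominate}
C\eta^{d_0}\,r(\theta')^{-p(H-H_0)d_{\rm out}}.
\end{equation}
The function $r$ is comparable to the distance from a finite union of affine subspaces of codimension $d_{\rm in}$.
Since $p(H-H_0)d_{\rm out}<d_{\rm in}$, the bound (\ref{eq:dominate}) is integrable in $\theta'$.

(4) \emph{The limit.}
Fix $\theta'$ with $r(\theta')>0$.
By steps (2) and (3), the remaining parameters are within $O(\|\Phi\|)$ of the interior point $(\alpha^0,\theta^0,\alpha'=0)$.
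The differential of $\Phi$ in these parameters is therefore injective at this point.
Let $V(\theta')$ be its image.
For small $\eta$ the choice of matches is unique, because $\alpha'=O(\eta)$.

Rescale these parameters by $\sqrt n$.
The image of the prior under $\sqrt n\,\Phi$, multiplied by $n^{d_0/2}$, converges on this slice to a positive multiple of $\mathrm{Leb}_{V(\theta')}$.
By (\ref{eq:dominate}) and dominated convergence, we may integrate over $\theta'$ and sum over the choices of matches.
The tangent measure is thus a mixture of the $\mathrm{Leb}_{V(\theta')}$, with a density in $\theta'$ that is positive almost everywhere.

Each $V(\theta')$ consists of odd functions.
The support contains $\alpha\tanh(\theta\cdot x)$ for every $\alpha$ and every $\theta$ in the parameter ball.
Differentiating at $\theta=0$ shows that its closed span contains all odd polynomials.
The Weierstrass theorem completes the proof.
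\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tanh}]
By analyticity, $g_0$ has rank $K$ at some interior point of $\cX$, so $g_0(\cX)$ has an interior point.
Hence Theorem~\ref{thm:compare} applies, and Lemma~\ref{lem:tanh} applies to both networks.
The head is ruled, and $\cN^\perp$ is the closure of the continuous odd functions of $g_0(x)$.
The closed span of $\supp\rho_1$ contains all continuous odd functions of $x$.
The subspaces $\cR+\cN$ and $\cN^\perp$ are closed, so it suffices to verify the conditions of Theorem~\ref{thm:compare} for $u$ in this span.

Take $u=P\circ g_0$, where $P:\R^K\to\R^K$ is an odd polynomial.
Since $f_0'$ is even and not identically zero, the functions $Ju=(f_0'P)\circ g_0$ form an infinite-dimensional subspace of $\cN^\perp$.
On the other hand, $(\cR+\cN)\cap\cN^\perp=\cR$ has finite dimension.
Thus (\ref{eq:interact}) holds, and $D_{\ct},D_{\pl}>0$.
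This gives $\gamma_1$.

Next, take $\vartheta\ne0$ orthogonal to all true input weights of the encoder, which is possible because $N>H_1$.
Take $k\in\R^K$ with $f_0'k\not\equiv0$, and put $u(x)=(\vartheta\cdot x)k$.
The analytic function $f_0'(g_0(x))k$ is nonzero almost everywhere.
If $Ju$ belonged to $\cN^\perp$, then $\vartheta\cdot x$ would be almost surely a function of $g_0(x)$.
This is impossible, because $g_0$ is constant along $\vartheta$ and $q$ has a density.
Hence $\Lambda_{\ct},\Lambda_{\pl}\ge C/\gamma$, whereas $\Lambda_{\jt}\le\lambda_1+\lambda_2$.
This gives $\gamma_0$.
\end{proof}

Lastly, we treat the linear example.

\begin{proof}[Proof of Proposition \ref{prop:ratio}]
Let $N$ be large, and put $H=N$ in the first case.
In both cases $\lambda_1=H/2$, using \cite{AW} for the second.
Rotation invariance and homogeneity give $\rho_1(du)\propto|u|^{H-N}du$ on $\R^N$.
Since $\Phi_2\equiv0$, we have $v=0$ and $w=\varepsilon au^\top$.
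The noise $\xi_1$ acts as a standard Gaussian vector, and $\xi_2$ as a standard Gaussian $M\times N$ matrix $\Xi$.

Put $e=u/|u|$ and $\alpha=\varepsilon|u|a$, so that $w=\alpha e^\top$.
Given $u$, the posterior of $\alpha$ is $N(\Xi e,I)$ conditioned on $|\alpha|\le\varepsilon|u|$.
Its mean has norm at most $|\Xi e|+\sqrt M$ and tends to $\Xi e$ as $\varepsilon\to\infty$.
By dominated convergence,
\[
\lim_{\gamma\to0}\Lambda_{\ct}=\frac M2\,\E\|\av{ee^\top}\|_F^2=\frac M2\,\E\Big[P^2+\frac{(1-P)^2}{N-1}\Big],\qquad
P=\av{\tau^2},\quad\tau=\frac{e\cdot\xi_1}{|\xi_1|}.
\]
In the joint method, the change of variable from $a$ to $\alpha$ contributes the factor $|u|^{-M}$.
It is locally $\rho_1$-integrable because $H>M$.
Thus $W_{\jt}$ converges almost surely to the posterior mean of $\alpha e^\top$ under a prior $d\alpha\,\omega(de)$, where $\omega$ is a finite measure depending only on $\xi_1$.
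This prior is homogeneous of degree $M$.
Lemma~\ref{lem:gauss} and Fatou's lemma give $\liminf_{\gamma\to0}\Lambda_{\jt}\ge M/2$.
Therefore $R_N\le\E P^2+1/(N-1)$.

In the first case $u\sim N(\xi_1,I)$ under $\av\cdot$, and the law of large numbers gives $P\to1/2$ in probability.
In the second case, $\tau$ has density proportional to
\[
(1-\tau^2)^{(N-3)/2}\int_0^\infty t^{H-1}e^{t|\xi_1|\tau-t^2/2}dt .
\]
The normalizing constant is at least $N^{-1/2}/C$, and the integral is at most $C(1+|\xi_1|)^He^{|\xi_1|^2\tau^2/2}$.
We have $|\xi_1|^2=N+O_p(\sqrt N)$ and $\log(1-\tau^2)\le-\tau^2-\tau^4/2$.
For each $\eta>0$, the posterior mass of $\{|\tau|>\eta\}$ is thus at most $\exp(-N\eta^4/4+O_p(\sqrt N))$.
Hence $P\to0$ in probability.
Since $0\le P\le1$, both assertions follow.
\end{proof}

\end{document}
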